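\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\begin{document}

\title{A Direct Proof of Submodularity for Two-Stage Placement and Operation under the Markov Feature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Placing dynamic thermal rating (DTR) sensors and scheduling them in each system state is an instance of two-stage submodular optimization (TSSO). The total objective of TSSO is generally not submodular. Long \emph{et al.} showed that it is submodular when every sub-function has the Markov feature, that is, when the residual risk is multiplicative. This paper proves their theorem from a single identity, which writes the gain of a new sensor as a product of nonnegative factors that can only shrink as the placement grows. The proof needs no auxiliary lemma, and it also covers sensors that raise the risk. Two small cases mark the limits of the theorem.
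\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{s} transmission grids run closer to their limits, cascading failure becomes harder to contain. Dynamic thermal rating (DTR) lowers this risk by releasing unused line capacity. Since sensors are costly and wear out, a planner must decide where to install them and which ones to switch on in each system state. Long \emph{et al.} \cite{long} model these decisions by two-stage submodular optimization (TSSO).

TSSO was introduced in \cite{balkanski}, and \cite{stan} gave a replacement greedy algorithm for it. Its basic difficulty is that the second-stage maximization can destroy submodularity \cite{balkanski}\cite{collina}. The result that \cite{long} names as its main contribution, Theorem A1, says that this does not happen under the Markov feature. The proof there tracks how an optimal schedule changes. It uses four set operations and four lemmas, and then treats three situations, the last of which splits into three cases.

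The closest earlier work concerns additive sub-functions, for which the conclusion is classical \cite{nwf}\cite{krause}\cite{kleinberg}. In that setting a new element can displace only the worst selected one; see \cite[Lemma F.1]{liu} for a recent account. Combining the additive result with logarithms and the concave composition rule \cite{bilmes} already shortens the proof in \cite{long}. We borrow the displacement idea, and the use of dummy elements as in \cite{kleinberg}, but apply them to the product itself. The multiplicative theorem then takes no more work than the additive one. This paper makes three contributions.

1) We prove Theorem A1 of \cite{long} in full from one explicit formula for the marginal gain. Monotonicity and submodularity of the sub-functions need not be assumed.

2) We adapt the formula to a matroid constraint, and show by examples that the theorem fails for knapsack budgets, for two matroids, and for sums of products.

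3) In the Appendix, we show how the theorem yields the separate curvature guarantee of \cite{long}, under conditions stated there.

\section{Preliminaries}

\subsection{Two-stage submodular optimization}

Let $S_{\rm L}$ be a finite set of lines. We write $S\cup v$ for $S\cup\{v\}$, $f(v|S)=f(S\cup v)-f(S)$, and $z^+=\max\{z,0\}$.

\noindent\textbf{Definition 1.} (\cite{nwf}) A set function $f$ on $S_{\rm L}$ is submodular if $f(v|S_{\rm A})\ge f(v|S_{\rm B})$ whenever $S_{\rm A}\subseteq S_{\rm B}$ and $v\notin S_{\rm B}$.

Each system state $i$ has a sub-function $f_i$ and an integer budget $r_i\ge0$, denoted $k_{c2}$ in \cite{long}. TSSO seeks a placement $S\subseteq S_{\rm L}$ with $|S|\le k$ that maximizes the mean over states
\begin{equation}\label{eq:F}
F(S)=\mathbb E\,F_i(S),\qquad F_i(S)=\max_{T\subseteq S,\ |T|\le r_i}f_i(T).
\end{equation}

\subsection{Markov feature}

\noindent\textbf{Definition 2.} A sub-function has the Markov feature if
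\begin{equation}\label{eq:markov}
f_i(T)=K_i-R_i\prod_{x\in T}w_{ix},
\end{equation}
where $K_i$ is a constant, $R_i\ge0$ is the initial risk, and $w_{ix}\ge0$ is the risk factor of line $x$.

This includes the setting of \cite[Theorem A1]{long}. There $f_i$ is a constant minus a risk $y_i\ge0$, which is decreasing and satisfies $y_i(A\cup B)=y_i(A)y_i(B)$ for disjoint $A,B$. Iterating this rule gives (\ref{eq:markov}) with $R_i=y_i(\emptyset)$ and $w_{ix}=y_i(\{x\})$. Definition 2 also allows $w_{ix}>1$, as in the Braess paradox.

\section{Submodularity of TSSO}

\subsection{Proof of the main theorem}

\noindent\textbf{Theorem 1.} If every sub-function has the Markov feature, then the total objective $F$ is nondecreasing and submodular.

\noindent\textbf{Proof:} Both properties survive averaging, so fix a state $i$ and drop the index from its parameters. We may assume $r\ge1$, since otherwise $F_i$ is constant.

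List the factors $w_x$, $x\in S$, together with $r$ extra ones, and let $q_1(S)\le\dots\le q_r(S)$ be the $r$ smallest entries. Choosing at most $r$ lines of $S$ amounts to choosing exactly $r$ entries of this list, so
\[
F_i(S)=K-R\,q_1(S)\cdots q_r(S).
\]
When a line $v\notin S$ is added, the $r$ smallest entries become, up to order, $q_1(S),\dots,q_{r-1}(S)$ and $\min\{q_r(S),w_v\}$. Hence
\begin{equation}\label{eq:gain}
\boxed{F_i(v|S)=R\,q_1(S)\cdots q_{r-1}(S)\,\bigl(q_r(S)-w_v\bigr)^+.}
\end{equation}
Enlarging a list cannot increase its $j$-th smallest entry. Thus every factor in (\ref{eq:gain}) is nonnegative and nonincreasing in $S$, and so is their product. \hfill$\square$

This is the entire proof, and it does not depend on anything below.

\subsection{Consequence and extension}

\noindent\textbf{Corollary 1.} Under Theorem 1, suppose $F(\emptyset)\ge0$ and let $S^*$ be an optimal placement. Starting from $\emptyset$, adding a line of largest gain $k$ times gives a placement of value at least $(1-e^{-1})F(S^*)$.

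\noindent\textbf{Proof:} By \cite{nwf}, this greedy bound holds for every nonnegative, nondecreasing submodular function under a cardinality constraint. \hfill$\square$

The same reasoning combines with the classical matroid greedy argument \cite[Ch.~40]{schrijver}.

\noindent\textbf{Observation 1.} Theorem 1 remains true if the constraint $|T|\le r_i$ is replaced by independence in a matroid.

\noindent\textbf{Proof:} Fix a state. Let $\rho$ be the rank function, $S_t=\{x\in S:w_x\le t\}$, and $P(S)$ the least product over independent subsets of $S$. Factors of at least $1$ can be discarded. An independent subset of $S$ has at most $\rho(S_t)$ factors in $[0,t]$. Extending a basis of $S_t$ as $t$ increases attains this bound for all $t<1$ at once, and therefore attains $P(S)$.

For $v\notin S$, let $\tau(S)$ be the least $t\in[0,1)$ such that $S_t$ spans $v$, or $1$ if there is none. Adding $v$ raises $\rho(S_t)$ by one for $w_v\le t<\tau(S)$, and changes it for no other $t<1$. So the gain is zero if $w_v\ge\tau(S)$. Otherwise $w_v$ replaces a factor $\tau(S)$, possibly a dummy $1$, and
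\[
F_i(v|S)=R\,P(S)\bigl(1-w_v/\tau(S)\bigr).
\]
Both $P$ and $\tau$ are nonincreasing in $S$, so the gain is nonnegative and nonincreasing. \hfill$\square$

\section{Case Studies}

\subsection{Comparison with other proofs}

The shortest alternative that we know is assembled from standard results in four steps.

1) For positive factors, set $\ell_x=(-\log w_x)^+$. Then $F_i=K-Re^{-L}$, where $L(S)$ is the largest sum of at most $r$ values $\ell_x$ with $x\in S$.

2) Prove by displacement that $L$ is nondecreasing and submodular \cite{liu}.

3) Prove that a nondecreasing concave function of such a set function is submodular \cite{bilmes}.

4) Treat zero factors by a limit.

The proof of Theorem 1 has the size of step 2) alone, and the other three steps disappear. Relative to \cite{long}, it needs neither the classification of schedule changes nor the ratios of optimal values, because it computes the gain exactly.

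\subsection{Impact of the constraint type}

The proof in \cite{long} mentions costs and residual budgets, although the model there is (\ref{eq:F}). The theorem does not extend to unequal costs. Take lines $a,u,v$ with costs $2,1,1$, budget $2$, and one state with $f(T)=1-2^{-|T|}$. Then
\[
F(\{a\})=F(\{a,u\})=F(\{a,v\})=\tfrac12,
\]
while $F(\{a,u,v\})=\frac34$. The gain of $v$ rises from $0$ to $\frac14$ once $u$ is placed. The same schedules are described by $|T\cap\{a,u\}|\le1$ and $|T\cap\{a,v\}|\le1$, so the theorem also fails for two matroid constraints.

\subsection{Impact of several failure chains}

Theorem A1 of \cite{long} assumes one product per state. Suppose instead that one schedule serves two failure chains, so that the risk $y$ is a sum of two products. Give lines $a,b,u,v$ the factor pairs
\[
(\tfrac12,\tfrac12),\quad(\tfrac12,\tfrac12),\quad(0,1),\quad(1,0).
\]
Let $r=2$ and $f=2-y$, which is nondecreasing and submodular. The pair $\{u,v\}$ has risk $0$, and every other pair has risk $\frac12$. Hence
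\[
F(v|\{a,b\})=0<\tfrac12=F(v|\{a,b,u\}).
\]
In applications, therefore, the product form must be checked for the total risk of a state. It is not enough that each failure chain has it.

\section{Conclusion}

Under the Markov feature, the best schedule keeps the smallest risk factors, and a new line competes only with the last of them. The resulting gain formula (\ref{eq:gain}) displays diminishing returns factor by factor. It proves the main theorem of \cite{long} for arbitrary state-dependent cardinality budgets and arbitrary nonnegative risk factors.

\appendix
\noindent\textit{\textbf{Application to the Separate Curvature Greedy Algorithm}}

We treat the separate curvature greedy algorithm (SCG) of \cite{long} for model (\ref{eq:F}), which is the case $p=1$ there. No claim is made for $p>1$. The varying weights and the telescoping sum follow \cite{harshaw} and \cite{long}.

Assume $K_i=R_i>0$ and $0<w_{ix}\le1$. Given a partition $S_{\rm L}=S_{{\rm L}1}\cup S_{{\rm L}2}$, let $c_i$ be the additive function with $c_i(x)=f_i(x|S_{{\rm L}l}\setminus x)$ for $x\in S_{{\rm L}l}$. As in \cite{long}, assume that $g_i=f_i-c_i$ is nondecreasing.

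Put $\lambda_j=(1-1/k)^{k-j}$, with $\lambda_k=1$. In round $j=1,\dots,k$, SCG scores the schedule of state $i$ by $\lambda_jg_i+c_i$. A candidate outside that schedule is inserted if there is room, and otherwise enters by the best exchange. In either case the change is made only if it improves the score. The line of largest total gain is placed if that gain is positive. This gives placements $S^0=\emptyset,S^1,\dots,S^k$.

Define $C$ by (\ref{eq:F}) with $c_i$ in place of $f_i$, and put $G=F-C$. Let $T_i^*$ be optimal schedules for $S^*$, and let $\xi$ satisfy
\[
\frac1k\sum_{j=1}^kC(S^{j-1})\le\xi\,C(S^*).
\]
Any common upper bound on the ratios denoted $O(\xi)$ in \cite{long} qualifies. The next statement is the corresponding form of \cite[Theorem 2]{long}.

\noindent\textbf{Proposition A1.} SCG satisfies
\begin{equation}\label{eq:scg}
F(S^k)\ge(1-e^{-1})G(S^*)+(1-\xi)C(S^*).
\end{equation}

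\noindent\textbf{Proof:} Submodularity of $f_i$ gives $c_i(x)\ge f_i(x|S_{\rm L}\setminus x)$, and monotonicity of $g_i$ gives the reverse inequality. Thus, whatever the partition,
\[
c_i(x)=\Bigl(R_i\prod_{z\in S_{\rm L}}w_{iz}\Bigr)\bigl(w_{ix}^{-1}-1\bigr).
\]
The score $\lambda_jf_i+(1-\lambda_j)c_i$ is therefore symmetric and strictly decreasing in the $r_i$ selected factors, dummy ones included. By induction, SCG always holds the $r_i$ smallest factors, and these maximize $f_i$ and $c_i$ together. So round $j$ is an ordinary greedy step for
\[
H_j=\lambda_jF+(1-\lambda_j)C=\lambda_jG+C.
\]

The gain of $v$ in state $i$ of $C$ is $(c_i(v)-b_i(S))^+$, where $b_i(S)$ is the $r_i$-th largest value of $c_i$ on $S$ padded with zeros; the gain is zero if $r_i=0$. Together with Theorem 1, this shows that $H_j$ is nondecreasing and submodular. Consequently,
\begin{align*}
H_j(S^*)-H_j(S^{j-1})&\le\sum_{x\in S^*}H_j(x|S^{j-1})\\
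&\le k\bigl[H_j(S^j)-H_j(S^{j-1})\bigr].
\end{align*}
Since $(1-1/k)H_j=H_{j-1}-C/k$, this rearranges to
\begin{multline*}
H_j(S^j)-H_{j-1}(S^{j-1})\\
\ge\tfrac1k\bigl[\lambda_jG(S^*)+C(S^*)-C(S^{j-1})\bigr].
\end{multline*}
Sum over $j$. We have $H_0(\emptyset)=0$, $H_k=F$, $G(S^*)=\mathbb E\,g_i(T_i^*)\ge0$, and $\frac1k\sum_{j=1}^k\lambda_j=1-(1-1/k)^k\ge1-e^{-1}$, which gives (\ref{eq:scg}). \hfill$\square$

To express the bound by curvature, suppose $F(S^*)>0$. Let $\kappa_1,\kappa_2\in[0,1]$ satisfy $c_i(x)\ge(1-\kappa_l)f_i(\{x\})$ for all $i$ and $x\in T_i^*\cap S_{{\rm L}l}$, and put
\[
\varepsilon=(\kappa_1-\kappa_2)\,\mathbb E f_i(T_i^*\cap S_{{\rm L}2})/F(S^*).
\]
Subadditivity of $f_i$ gives
\begin{align*}
C(S^*)&\ge\sum_{l=1}^2(1-\kappa_l)\,\mathbb E f_i(T_i^*\cap S_{{\rm L}l})\\
&\ge(1-\kappa_1+\varepsilon)F(S^*).
\end{align*}
The right side of (\ref{eq:scg}) equals $(1-e^{-1})F(S^*)+(e^{-1}-\xi)C(S^*)$. For $\xi\le e^{-1}$, substitution yields
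\[
\frac{F(S^k)}{F(S^*)}\ge1-\frac{\kappa_1}{e}+(\kappa_1-1)\xi+(e^{-1}-\xi)\varepsilon,
\]
which is \cite[Theorem 3]{long} at $p=1$. The same substitution in \cite{long} also needs this sign condition, although it is not stated there. For $\xi>e^{-1}$ we claim only (\ref{eq:scg}).

\begin{thebibliography}{11}

\bibitem{long} Q. Long, J. Liu, C. Ren, W. Yin, F. Liu, and Y. Hou, ``Two-stage submodular optimization of dynamic thermal rating for risk mitigation considering placement and operation schedule,'' arXiv:2209.09708, 2022. Journal version: \emph{IEEE Trans. Power Syst.}, doi:10.1109/TPWRS.2023.3290000. Statement numbers refer to the arXiv version.

\bibitem{balkanski} E. Balkanski, B. Mirzasoleiman, A. Krause, and Y. Singer, ``Learning sparse combinatorial representations via two-stage submodular maximization,'' in \emph{Proc. ICML}, 2016.

\bibitem{stan} S. Stan, M. Zadimoghaddam, A. Krause, and A. Karbasi, ``Probabilistic submodular maximization in sub-linear time,'' in \emph{Proc. ICML}, 2017.

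\bibitem{collina} N. Collina and S. M. Weinberg, ``On the (in)-approximability of Bayesian revenue maximization for a combinatorial buyer,'' arXiv:2007.05164, 2020, Appendix D.

\bibitem{nwf} G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, ``An analysis of approximations for maximizing submodular set functions---I,'' \emph{Math. Program.}, vol. 14, pp. 265--294, 1978.

\bibitem{krause} A. Krause and V. Cevher, ``Submodular dictionary selection for sparse representation,'' in \emph{Proc. ICML}, 2010.

\bibitem{kleinberg} J. Kleinberg and M. Raghu, ``Team performance with test scores,'' arXiv:1506.00147, 2015.

\bibitem{liu} Y. Liu, ``A PTAS for non-adaptive stochastic top-$k$ sum under general combinatorial constraints,'' arXiv:2609.03685, 2026.

\bibitem{bilmes} J. A. Bilmes and W. Bai, ``Deep submodular functions,'' arXiv:1701.08939, 2017.

\bibitem{schrijver} A. Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

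\bibitem{harshaw} C. Harshaw, M. Feldman, J. Ward, and A. Karbasi, ``Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications,'' in \emph{Proc. ICML}, 2019.

\end{thebibliography}
\end{document}
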